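# Optimal bounds on dissipation and speed from the relaxation of a single statistical divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rates of statistical divergences from a steady state give lower bounds on the speed and entropy production of a stochastic system. Here we ask how far such bounds can be improved for finite Markov systems with constant rates, when one divergence is known exactly on a time interval and the number of states is unknown. The answer depends on the arithmetic of the order $\alpha>0$ of the Tsallis or Rényi divergence. For irrational $\alpha$, the optimal bound equals the true entropy production of every fully excited system, meaning one whose state probabilities are linearly independent functions of time. For every rational $\alpha$, including the Kullback-Leibler case $\alpha=1$, some fully excited driven system has exactly the same divergence as a system in detailed balance. The temporal Fisher information is determined for all systems if and only if $\alpha$ is irrational or equal to 1. With any nonzero measurement error and no limit on the number of states, no single divergence gives a positive bound on steady-state dissipation.

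**Keywords:** Tsallis and Rényi divergences, temporal Fisher information, entropy production, thermodynamic inference, optimal bounds.

## I. Introduction

The divergence between a relaxing Markov system and its steady state decreases with time, and the way it decreases carries information about the dynamics. The rate of the Kullback-Leibler (KL) divergence bounds entropy production from below [1]. The convexity of this divergence in time has been related to detailed balance [2], and the information geometry of weakly perturbed relaxation gives a lower bound on steady-state dissipation [3]. Similarly, the rates of observables bound the temporal Fisher information, which is the squared speed of the dynamics [4,5].

Karbowski [6] obtained lower bounds on both speed and entropy production from the rates of Tsallis and Rényi divergences of arbitrary real order $\alpha$. This raises two questions. How much of the speed and dissipation can be inferred from such a divergence, and does its order matter?

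We address both for finite systems with constant rates, allowing a bound to use the exact time course of one divergence in any way. Every irrational order gives the exact speed. It also gives the exact entropy production as a lower bound, provided the state probabilities are linearly independent functions of time. No positive rational order has the second property, and only the KL divergence has the first. We also show what survives when the data have finite accuracy.

Several ingredients are known. Defining an optimal bound by minimizing over all compatible Markov models follows [7]. Coarse graining lowers entropy production [8], and a linear system is identifiable from a trajectory that spans its state space [9]. Zeros in complex time are familiar from dynamical phase transitions [10]. The new step is to use these zeros to separate the contributions of individual states to a divergence, and to construct Markov systems for which the separation fails.

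## II. Preliminaries

### A. Relaxing systems and their divergences

A *system* is an irreducible master equation on $N\ge2$ states, with constant rates and a positive initial distribution:

$$\dot p_n=\sum_k(w_{nk}p_k-w_{kn}p_n).\tag{1}$$

We also write this as $\dot p=Wp$. The steady state is $q$, and the *ratio functions* are $r_n(t)=p_n(t)/q_n$. For $\alpha>0$, the *curve of order* $\alpha$ is

$$C_\alpha(t)=\sum_n q_nr_n^\alpha\quad(\alpha\ne1),\qquad D_{KL}(t)=\sum_n q_nr_n\ln r_n\quad(\alpha=1).\tag{2}$$

Knowing $C_\alpha$ is equivalent to knowing the Tsallis divergence $(C_\alpha-1)/(\alpha-1)$ or the Rényi divergence $(\ln C_\alpha)/(\alpha-1)$. The temporal Fisher information and the entropy production rate are

$$I_F=\sum_n\frac{\dot p_n^2}{p_n},\qquad \dot S=\sum_{n\ne k}w_{nk}p_k\ln\frac{w_{nk}p_k}{w_{kn}p_n}.\tag{3}$$

A system is *driven* if it breaks detailed balance, so that $\dot S(\infty)>0$.

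### B. Known bounds and optimal bounds

Equations (48) and (51) of [6] read

$$I_F\ge\frac{\dot C_\alpha^2}{\alpha^2(C_{2\alpha-1}-C_\alpha^2)},\qquad 
\dot S\ge\frac{\dot C_\alpha^6}{2\alpha^6AI_F^2(C_{3\alpha-2}-C_\alpha C_{2\alpha-1})^2},\tag{4}$$

where $A$ is the activity. By the Hölder step in its derivation, the second bound is at most $(\sum_n|\dot p_n|)^2/2A$. It therefore vanishes at long times, even in a driven system.

Call two systems *twins of order* $\alpha$ if their curves of that order agree on a time interval. By analyticity the curves then agree for all $t\ge0$. Twins may have different numbers of states, and quantities of a twin carry a tilde. The best lower bound on dissipation that can be deduced from the curve is

$$\dot S_\alpha(t)=\inf_{\text{twins of order }\alpha}\dot{\tilde S}(t),\qquad 0\le t\le\infty.\tag{5}$$

### C. Two generic properties

A system is *fully excited* if the functions $p_n(t)$ are linearly independent. The vectors $p(t)$ then span $\mathbb R^N$, so the trajectory determines $W$ [9]. If $W$ has distinct eigenvalues, full excitation means that every eigenmode is present in $p(0)$. This holds for almost every initial distribution. Some such assumption is needed, since a system started at $q$ has a constant curve whatever its dissipation.

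Each $r_n$ extends to an entire function of $t$ of order at most one, and $r_n(t)\to1$ as $t\to+\infty$. We use two consequences of Hadamard's factorization theorem [11] for nonzero entire functions of order at most one. First, two such functions with the same zeros and multiplicities differ by a factor $e^{c_0+c_1t}$. Second,

$$(\ln f)''(t)=-\sum_z\frac{\operatorname{ord}_z f}{(t-z)^2},\tag{6}$$

where $\operatorname{ord}_zf$ is the multiplicity of the zero at $z$ and the sum converges absolutely. By the first fact, a ratio function is determined by its zeros and their multiplicities. It has no zeros only if it equals 1 identically.

A system is *simple* if its distinct ratio functions have only simple zeros and share none. For every $W$, almost every initial distribution gives a simple system. Indeed, on a ray of initial distributions issuing from $q$ we have $r_n=1+\epsilon u_n$. A multiple zero requires $\dot u_n(z)=0$ with $u_n\not\equiv0$. A shared zero requires $u_n(z)=u_k(z)$ with $u_n\not\equiv u_k$. There are countably many such $z$, and each excludes at most the one value $\epsilon=-1/u_n(z)$.

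## III. Exact bounds from Tsallis and Rényi divergences

The *profile* of a system is the list of its distinct ratio functions, each weighted by the total steady-state probability of the states that carry it. The profile determines all f-divergences from the steady state. It also determines $I_F=\sum_nq_n\dot r_n^2/r_n$.

**Result 1.** *Suppose that $\alpha$ is irrational, or that $\alpha$ is not an integer and the system is simple. Then every twin of order $\alpha$ has the same profile, and hence the same $I_F(t)$. If the system is also fully excited, then*

$$\dot S_\alpha(t)=\dot S(t)\qquad\text{for all }0\le t\le\infty.\tag{7}$$

### A. Separation of the states

For a twin we have

$$\sum_nq_nr_n(t)^\alpha-\sum_m\tilde q_m\tilde r_m(t)^\alpha=0.\tag{8}$$

Remove from the complex plane the zeros of all ratio functions of both systems, and continue Eq. (8) along a loop $\gamma$ based on the positive real axis. Each term $r^\alpha$ is multiplied by

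$$\chi_r(\gamma)=\exp\Big(\alpha\oint_\gamma\frac{\dot r}{r}\,dt\Big).\tag{9}$$

This is a character of the fundamental group. Two ratio functions $r$ and $\hat r$ have the same character exactly when

$$\alpha\,(\operatorname{ord}_zr-\operatorname{ord}_z\hat r)\in\mathbb Z\quad\text{for every }z.\tag{10}$$

Distinct characters of a group are linearly independent [12]. Hence Eq. (8) holds separately in each class of ratio functions with a common character. Every $r^\alpha$ is positive for real $t>0$, so every class contains states of both systems.

If $\alpha$ is irrational, Eq. (10) forces equal multiplicities at all zeros, so $r=\hat r$. Each class then consists of one function, and Eq. (8) says that its weights in the two systems agree.

Now let $\alpha$ be any non-integer and let the system be simple. Of two distinct ratio functions of this system, at least one has a zero. That zero is simple and is not shared, so Eq. (10) fails. Each class therefore contains exactly one ratio function $r$ of the original system, with some total weight $\bar q$, and

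$$\bar q\,r^\alpha=\sum_{m\in\text{class}}\tilde q_m\tilde r_m^\alpha,\qquad \bar q=\sum_{m\in\text{class}}\tilde q_m .\tag{11}$$

The second equality is the limit $t\to\infty$ of the first. For $\alpha>1$, Jensen's inequality gives

$$\bar q\,r\ge\sum_{m\in\text{class}}\tilde q_m\tilde r_m,\tag{12}$$

and for $\alpha<1$ it gives the reverse. Equality requires $\tilde r_m=r$ throughout the class. Summed over classes, both sides of Eq. (12) equal 1 by normalization. Thus equality holds in every class, and the profiles agree.

For a simple system the separation is explicit. If $C_\alpha^{(z)}$ is the continuation of the curve once around a zero $z$ of $r$, then

$$\bar q\,r(t)^\alpha=\frac{C_\alpha^{(z)}(t)-C_\alpha(t)}{e^{2\pi i\alpha}-1}.\tag{13}$$

### B. Entropy production

Let the system be fully excited, so that its ratio functions are distinct. Group the states of a twin into sets $B_n$ according to the ratio function $r_n$ that they carry. The probability of $B_n$ is $p_n(t)$, and the flux from $B_k$ to $B_n$ is

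$$r_k(t)\sum_{i\in B_n,\,j\in B_k}\tilde w_{ij}\tilde q_j=\hat w_{nk}\,p_k(t),\tag{14}$$

with constant $\hat w_{nk}$. So $p(t)$ solves the master equation with rates $\hat w$, and full excitation gives $\hat w=w$.

By the log-sum inequality, merging these fluxes cannot increase entropy production [8]. Transitions inside each $B_n$ contribute a nonnegative amount. Hence $\dot{\tilde S}(t)\ge\dot S(t)$. The system is its own twin, which proves Eq. (7).

## IV. Kullback-Leibler divergence and mutual information

At $\alpha=1$, continuation around a zero adds a term instead of multiplying one. This still suffices to recover the speed of every system.

**Result 2.**

*(a) Twins of order 1 have the same $D_{KL}(p(t)\|p(s))$ for all $t,s>0$, and the same $I_F(t)$.*

*(b) If a system with $N$ states is simple and fully excited, every twin of order 1 with at most $N$ states is the same system up to relabeling.*

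*(c) If the states are pairs $(x,y)$, the time course of the mutual information between $x$ and $y$ determines $I_F(p_{xy})-I_F(p_x)-I_F(p_y)$.*

Consider finitely many entire functions $c_k$ and $f_k$. Let each $f_k$ have order at most one, be positive for $t>0$, and have a positive limit at $+\infty$. We claim that

$$\sum_kc_k(t)\ln f_k(t)\equiv0\quad\Longrightarrow\quad\sum_kc_k(t)\ln f_k(s)=0\ \text{ for all }t,s>0.\tag{15}$$

Continuing the left identity around a single point $z$ gives $\sum_kc_k(t)\operatorname{ord}_zf_k=0$. By Eq. (6), the sum on the right of Eq. (15) then has zero second derivative in $s$. It has a finite limit as $s\to\infty$, so it is constant in $s$. It vanishes at $s=t$, which proves the claim.

Apply Eq. (15) to the difference of two KL curves. It shows that twins have the same function

$$H(t,s)=\sum_np_n(t)\ln r_n(s).\tag{16}$$

Part (a) follows, because $D_{KL}(p(t)\|p(s))=H(t,t)-H(t,s)$ and $I_F(t)=\partial_t\partial_sH|_{s=t}$. Part (c) follows in the same way from

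$$I(x,y)=\sum p_{xy}\ln p_{xy}-\sum p_x\ln p_x-\sum p_y\ln p_y .$$

Again there is an explicit formula. Let $2\pi iP_z(t)$ be the change of $D_{KL}(t)$ on continuation around $z$, so that $P_z=\sum_np_n\operatorname{ord}_zr_n$. Integrating Eq. (6) gives

$$I_F(t)=\int_t^\infty ds\sum_z\frac{\dot P_z(t)}{(s-z)^2}.\tag{17}$$

For part (b), no $r_n$ is constant, since $p_n=q_n\sum_kp_k$ would be a linear dependence. Choose a zero $z_n$ of each $r_n$. Equating $P_{z_n}$ in the two systems gives

$$p_n=\sum_mk_{nm}\tilde p_m,\qquad k_{nm}=\operatorname{ord}_{z_n}\tilde r_m\in\{0,1,2,\dots\}.\tag{18}$$

The twin must therefore have exactly $N$ states, with linearly independent $\tilde p_m$. Summing over $n$ gives $\sum_nk_{nm}=1$, so the invertible matrix $k$ is a permutation. The trajectories coincide after relabeling, and hence so do the rates.

## V. Rational orders: systems that hide their dissipation

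### A. An example: biased ring

Take $N\ge3$ sites on a ring with hopping rates $w_+$ and $w_-$, and put $\theta_n=2\pi n/N$. For $0<\epsilon<1$, a solution of Eq. (1) is

$$r_n(t)=1+\epsilon e^{-\Gamma t}\cos(\theta_n-\omega t),\tag{19}$$

with $\Gamma=(w_++w_-)(1-\cos\theta_1)$ and $\omega=(w_+-w_-)\sin\theta_1$. The average of $\cos^j(\theta_n-\omega t)$ over the sites does not depend on $\omega t$ when $j<N$. At fixed $w_++w_-$, the curves of integer order $2\le\alpha<N$ are therefore independent of the bias.

On the other hand, $I_F\simeq\frac12\epsilon^2(\Gamma^2+\omega^2)e^{-2\Gamma t}$ at long times, and $\dot S(\infty)=(w_+-w_-)\ln(w_+/w_-)$ takes every nonnegative value. For $N=3$ and nonzero bias the system is fully excited. So one Pearson curve ($\alpha=2$) is shared by fully excited systems with arbitrarily large dissipation and by an equilibrium system. Since $\epsilon$ is arbitrary, these rings can be taken to be simple.

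### B. Every rational order

**Result 3.** *Let $\alpha>0$ be rational.*

*(a) There is a fully excited driven system with a twin of order $\alpha$ in detailed balance. Thus $\dot S_\alpha(\infty)=0<\dot S(\infty)$.*

*(b) If $\alpha\ne1$, there are twins of order $\alpha$ with different $I_F(t)$.*

*In both cases all transition rates can be taken positive.*

We reduce this to identities between polynomials. A *family* $(c_l,\rho_l)$ consists of finitely many positive weights with sum 1, and real polynomials with $\rho_l(0)=1$ that span the polynomials of degree at most $d$. Its *covariance* $\Sigma$ is the weighted covariance matrix of the coefficients of $x,\dots,x^d$.

Put $\psi(r)=r^\alpha$, or $\psi(r)=r\ln r$ if $\alpha=1$. Two families with the same $d$ *match* if, for small $x$,

$$\sum_lc_l\rho_l=\sum_l\tilde c_l\tilde\rho_l,\qquad\sum_lc_l\psi(\rho_l)=\sum_l\tilde c_l\psi(\tilde\rho_l).\tag{20}$$

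The following statement is proved in Appendix A.

**Lemma.** *Two matching families give twins of order $\alpha$ with positive rates, of which the second obeys detailed balance. Apart from states common to both, their ratio functions are $h\rho_l$ and $h\tilde\rho_l$, with weights $\epsilon c_l$ and $\epsilon\tilde c_l$. Here $h$ is a polynomial with $h(0)=1$, $x=x_0e^{-t}$, and $\epsilon,x_0>0$ are small. If the first family is a basis and $\Sigma$ is not proportional to $\tilde\Sigma$, the first system can be taken fully excited and driven.*

#### 1. Dissipation for $\alpha=1$

Let $f_1=1+x$, $f_2=1-2x$ and $f_3=1+4x$. Take

$$\begin{aligned}\rho&=(f_1^2,\ f_2,\ f_3),& c&=\tfrac1{10}(4,3,3),\\ \tilde\rho&=(f_1,\ f_2^2,\ f_1f_3,\ f_2f_3),&\tilde c&=\tfrac1{10}(6,1,2,1).\end{aligned}\tag{21}$$

Both weighted means equal $(10+14x+4x^2)/10$. The coefficients of $\ln f_1$, $\ln f_2$ and $\ln f_3$ in Eq. (20) agree because

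$$8f_1^2=6f_1+2f_1f_3,\qquad 3f_2=2f_2^2+f_2f_3,\qquad 3f_3=2f_1f_3+f_2f_3 .$$

Both families span the quadratic polynomials, and the first is a basis. The coefficient of $x$ has variance $5.64$ in both, while the coefficient of $x^2$ has variances $0.24$ and $11.04$. The covariances are not proportional, and the Lemma applies.

#### 2. Dissipation for $\alpha=a/b\ne1$

Here $a$ and $b$ are positive integers. Choose an integer $g$ with

$$\tfrac12g(g+1)-1>(a+b)g,\tag{22}$$

and put $d=bg$. Consider all choices of $d+1$ weights $c_l$ and polynomials $\rho_l=s_l^b$, where $\deg s_l\le g$ and $s_l(0)=1$. For a generic choice the $\rho_l$ form a basis, as the case $s_l=(1+lx)^g$ shows.

Two such choices match if they have the same $\sum_lc_ls_l^a$ and $\sum_lc_ls_l^b$. This imposes at most $(a+b)g$ polynomial conditions. By the constant rank theorem, the choices matching a generic one form locally a manifold of codimension at most $(a+b)g$.

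The coefficients of $x,\dots,x^g$ in $s_l^b$ can be prescribed freely. The leading $g\times g$ block of $\Sigma$ is therefore the covariance of at least $g+1$ freely placed points in $\mathbb R^g$, and it takes every positive definite value. Divided by its trace, this block defines a map of generic rank $g(g+1)/2-1$. By Eq. (22), this map cannot be constant on the manifold of matching choices. So there is a nearby matching basis whose covariance is not proportional to $\Sigma$. The Lemma now completes part (a).

#### 3. Speed for $\alpha=a/b\ne1$

Take an integer $k>\max(a,b)$, put $\theta_l=2\pi l/k$, and set

$$\begin{aligned}s_l&=1+\delta\,[(x-x^3)\cos\theta_l+2x^2\sin\theta_l],\\ \tilde s_l&=1+\delta\,(x+x^3)\cos\theta_l .\end{aligned}\tag{23}$$

Since $(x-x^3)^2+(2x^2)^2=(x+x^3)^2$, the two patterns differ only by a phase at each real $x$. As for the ring, $\sum_ls_l^j=\sum_l\tilde s_l^j$ for $j<k$.

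Let $\rho_l=s_l^b$ and $\tilde\rho_l=\tilde s_l^b$. Adjoin the same spanning set of polynomials to both lists, and give all members equal weights. The resulting families match. Using $d/dt=-x\,d/dx$, we find

$$\sum_l\Big(\frac{\dot\rho_l^2}{\rho_l}-\frac{\dot{\tilde\rho}_l^2}{\tilde\rho_l}\Big)=2kb^2\delta^2x^4+O(\delta^3),\tag{24}$$

uniformly for $0\le x\le1$. For small $\delta$ this is a nonzero analytic function of $x$. For the twins given by the Lemma, $I_F-\tilde I_F$ is a positive constant times $h$ times Eq. (24), because the terms containing $\dot h$ cancel by Eq. (20). This proves part (b).

Table I summarizes Results 1–3.

**Table I.** What the exact curve of order $\alpha$ reveals.

| Order | $I_F$ is determined | Optimal bound equals $\dot S$ for fully excited systems |
|---|---|---|
| Irrational | Always | Always |
| Rational, non-integer | For simple systems, but not always | For simple systems, but not always |
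| $\alpha=1$ | Always | For simple systems if twins have at most $N$ states, but not always |
| Integer $\ge2$ | Not always, even for simple systems | Not always |

## VI. Data of finite accuracy

### A. Known number of states

A system with $N$ states has $N^2-1$ parameters, namely its rates and its initial distribution.

**Result 4.** *Let $\alpha$ be a non-integer or 1. Consider a simple, fully excited system with all rates positive. For almost every choice of $N^2-1$ times, the values of its curve at those times are smooth local coordinates on the space of $N$-state systems. Near this system, $I_F(t)$ and $\dot S(t)$ are therefore Lipschitz functions of these values, for each fixed $t$.*

Suppose that an infinitesimal change of the parameters leaves the whole curve unchanged. For $\alpha\ne1$ this means

$$\sum_nr_n^{\alpha-1}\big[\alpha\,\delta p_n-(\alpha-1)\,r_n\,\delta q_n\big]=0.\tag{25}$$

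The brackets are entire in $t$. Continuation around a zero of $r_n$ multiplies only the $n$th term, by $e^{2\pi i\alpha}\ne1$, so each bracket vanishes. Summing the brackets gives $\sum_nr_n\delta q_n=0$. Full excitation then gives $\delta q=0$, and hence $\delta p=0$.

For $\alpha=1$ the variation is $\sum_n\delta p_n\ln r_n$ plus an entire function, and the same continuation gives $\delta p_n=0$ directly.

In both cases $\delta p(0)=0$ and $\delta W\,p(t)=0$, so $\delta W=0$. The $N^2-1$ partial derivatives of the curve are thus linearly independent analytic functions of time. Their determinant at $N^2-1$ times is analytic and not identically zero, and the inverse function theorem finishes the proof.

The accuracy needed to detect dissipation can nevertheless be exponentially small in $N$. For the ring (19), expand $\psi(r_n)$ about 1. The Taylor coefficients are absolutely summable, and the terms of degree below $N$ do not depend on the bias after summation over the sites. So for any $\alpha>0$, the biased and unbiased curves differ by at most $c(\alpha)\epsilon^N$ at all times.

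### B. Unknown number of states

**Result 5.** *For every $\alpha>0$, every system and every $\eta>0$, there is another system with $\dot S(\infty)<\eta$ whose curve of order $\alpha$ is within $\eta$ of the given curve at all times. For $\alpha\le1$ it can be chosen in detailed balance.*

The construction is given in Appendix B. It follows that a bound on steady-state dissipation that tolerates errors must use information beyond a single divergence. The number of states is one such piece of information, as in Result 4.

## VII. Conclusions

For finite systems with constant rates, the lower bounds of [6] can be improved to equalities if the exact time course of a divergence is used. One irrational order suffices, with full excitation required for entropy production. Neither the activity nor the number of states has to be known. Every positive rational order fails for the dissipation of some fully excited system, although the KL divergence always gives the speed.

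These results describe the information contained in a relaxation curve. They do not provide a practical estimator, since Eqs. (13) and (17) require analytic continuation, and Result 5 rules out stable inference without further assumptions. It remains open whether Result 2(b) extends to the inequality $\dot{\tilde S}\ge\dot S$ for twins with more than $N$ states. Time-dependent rates are also not covered.

## Appendix A: Markov systems from matching families

### 1. Rates from prescribed ratio functions

Suppose we are given weights $q_n>0$ and polynomials $r_n=\sum_{j=0}^m\Phi_{nj}x^j$, with $\Phi_{n0}=1$ and $\sum_nq_nr_n=1$. Put

$$Q=\operatorname{diag}(q),\qquad \Lambda=\operatorname{diag}(0,1,\dots,m),\qquad G=\Phi^TQ\Phi .$$

The normalization says that the first column of $G$ is $(1,0,\dots,0)^T$. If $G$ is invertible and $L$ is a number, define

$$T=\Phi(L-\Lambda)G^{-1}\Phi^T,\qquad \mathcal L=TQ-L.\tag{A1}$$

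Then $\mathcal L\Phi=-\Phi\Lambda$, so $\mathcal L$ annihilates constants and $\dot r=\mathcal Lr$ for $x=x_0e^{-t}$. The normalization also gives $q^T\mathcal L=0$.

Consequently, if $T_{nk}>0$ for all $n\ne k$, the rates $w_{nk}=q_nT_{nk}$ define a system with steady state $q$ and ratio functions $r_n$. Its initial distribution is positive for small $x_0$. If $G$ is diagonal, then $T$ is symmetric and detailed balance holds. Conversely, detailed balance makes eigenvectors of $\mathcal L$ with distinct eigenvalues $q$-orthogonal, so that $G$ is diagonal.

### 2. The common factor

Choose linear functionals $\ell_0,\dots,\ell_d$ on polynomials of degree at most $d$ such that

$$\ell_0(\rho)=\rho(0),\qquad\sum_l\tilde c_l\,\ell_i(\tilde\rho_l)\,\ell_j(\tilde\rho_l)=\delta_{ij}.$$

Let $Y$ be the analogous matrix for the first family. Both families span and have equal means, so $Y$ is positive definite with first column $\mathbf e_0=(1,0,\dots,0)^T$. If $\Sigma$ is not proportional to $\tilde\Sigma$, rotate $\ell_1,\dots,\ell_d$ so that $Y$ is not diagonal.

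Take an integer $L>d$. Put $\lambda_0=d+1$ and $\lambda_j=L+(d+1)j$ for $1\le j\le d$, and set

$$h(x)=1+x^{\lambda_0}+\sum_{j=1}^d\sum_{i=0}^d\ell_j(x^i)\,x^{\lambda_j-i}.\tag{A2}$$

The coefficient of $x^{\lambda_j}$ in $h\rho$ is then $\ell_j(\rho)$, for $0\le j\le d$.

Let $m=\lambda_d+d$ and $E=\{1,\dots,m\}\setminus\{\lambda_0,\dots,\lambda_d\}$. Split every coefficient vector as $(v,y)$. The part $v$ holds the exponents $\{0\}\cup E$, and $y$ holds the exponents $\lambda_j$. The *cluster* states have ratio functions $h\rho_l$ and weights $\epsilon c_l$, with tildes in the second system.

### 3. The common states

Both systems also have $|E|+1$ *core* states, with equal weights summing to $1-\epsilon$. List $E$ as $e_1>e_2>\cdots$. Let $\phi_{e_i}$ be the vector $(1,\dots,1,-i,0,\dots,0)$ on the core, with $i$ ones, scaled to unit mean square. Together with the constant vector, these form an orthonormal basis. For distinct core states $n,k$,

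$$1+\sum_{e\in E}\phi_e(n)\phi_e(k)=0,\qquad-\sum_{e\in E}e\,\phi_e(n)\phi_e(k)>0.\tag{A3}$$

The first relation is completeness. For the second, $\sum_{i\le j}\phi_{e_i}\phi_{e_i}^T$ is a positive multiple of the projection onto mean-zero vectors supported on the first $j+1$ states. Its off-diagonal entries are nonpositive, and they are negative for $j=|E|$. Summation by parts gives the claim.

Fix a large number $M$. We choose the core coefficients $(v_n,y_n)$ in three steps, so that the matrix $\tilde G$ of the second system is diagonal.

First, start from $v_n=(1,M\phi(n))$. An affine change of size $O(\epsilon)$ in the last $|E|$ coordinates makes the $vv$ block of $\tilde G$ exactly $G_v=\operatorname{diag}(1,M^2,\dots,M^2)$.

Second, the core vectors $v_n$ form a basis. Hence there are unique $y_n$ for which the $vy$ block vanishes. Writing $\tilde v_l=(1,\tilde u_l)$ for the cluster states, they are

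$$y_n=-\epsilon\sum_l\tilde c_l\Big(1+\frac{\phi(n)\cdot\tilde u_l}{M}\Big)\tilde y_l+O(\epsilon^2)=-\epsilon\,[\mathbf e_0+O(1/M)]+O(\epsilon^2).\tag{A4}$$

Third, the $yy$ block is now $\epsilon[\,\mathrm{Id}+O(\epsilon)]$. Replace $\ell_j$ by $\ell_j+\sum_{i<j}\tau_{ji}\ell_i$ and repeat the first two steps, which depend smoothly on $\epsilon$ and $\tau$. Consider the off-diagonal entries of this block divided by $\epsilon$. At $\epsilon=\tau=0$ they vanish, and their derivative in $\tau$ is the identity. The implicit function theorem gives $\tau=O(\epsilon)$ for which they all vanish.

Use the same $h$ and the same core in the first system. By Eq. (20) it is normalized and has the same curve as the second. Its matrix is

$$G=\begin{pmatrix}G_v+O(\epsilon)&\epsilon B\\ \epsilon B^T&\epsilon Y+O(\epsilon^2)\end{pmatrix}.\tag{A5}$$

The first row of $B$ is zero, and the limit of $B$ as $\epsilon\to0$ does not depend on $M$. For small $\epsilon$, $G$ is invertible. The $vv$ block of $G^{-1}$ tends to $G_v^{-1}$. The $vy$ block tends to $-G_v^{-1}BY^{-1}=O(M^{-2})$. The $yy$ block is $\epsilon^{-1}Y^{-1}+O(1)$. The same formulas hold for the second system, with $B=0$ and $Y=\mathrm{Id}$.

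### 4. Positivity of the rates

Let $\epsilon\to0$ in Eq. (A1). There are three kinds of off-diagonal entries.

- For two cluster states, $\epsilon T_{nk}\to y_n^T\operatorname{diag}(L-\lambda_j)Y^{-1}y_k$. This equals $L-\lambda_0$ plus a term independent of $L$, so it is positive for large $L$.
- For one core state and one cluster state, in either order, the $vv$ block contributes $L+O(1/M)$. By Eq. (A4), the $yy$ block contributes $-(L-\lambda_0)+O(1/M)$. The mixed blocks contribute $O(1/M)$. The limit is $\lambda_0+O(1/M)$.
- For two core states, the limit is the positive number in Eq. (A3).

Choose $L$ large, then $M$ large, then $\epsilon$ small, and finally $x_0$ small. All rates of both systems are positive, and the second system obeys detailed balance.

If the first family is a basis, the first system has $m+1$ states. Then $\Phi$ is square and invertible, so this system is fully excited. If $Y$ is not diagonal, neither is $G$, and the system is driven. This proves the Lemma.

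## Appendix B: Approximating a curve with little steady-state dissipation

Let $F(t)$ be the given curve, which we may assume nonconstant. It is analytic and strictly monotone, and $\dot F$ decays exponentially. All curves of one order are monotone and have the same limit at infinity. Pointwise convergence to $F$ on a dense set of times including 0 therefore implies uniform convergence.

We use states $0,1,\dots,K$, with $K=\nu^2$ for a large integer $\nu$, and a small parameter $\delta$. In each case we let $\delta\to0$ first and then $\nu\to\infty$. Let $\mathcal N_t$ be a Poisson variable of mean $\nu t$, so that $\mathcal N_t/\nu\to t$ in probability.

**1. The case $\alpha<1$.** Let jumps $k\to k-1$ have rate $\nu$ and the reverse jumps have rate $\delta$. This chain obeys detailed balance. Start it with cumulative distribution $F(k/\nu)^{1/\alpha}$ for $k<K$. As $\delta\to0$ the steady state concentrates on 0, so $C_\alpha\to p_0(t)^\alpha$. In this limit $p_0(t)$ is the probability that the initial state is at most $\mathcal N_t$. It tends to $F(t)^{1/\alpha}$ as $\nu\to\infty$.

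**2. The case $\alpha=1$.** Keep the downward rate $\nu$. Fix the upward rates by detailed balance with $q_k\propto e^{-\mathcal E_k/\delta}$, where $\mathcal E_0=0$ and $\mathcal E_k=F((K-k)/\nu)$ for $k\ge1$. Start from $(1-\delta)q$ plus a mass $\delta$ at $K$.

As $\delta\to0$, the upward rates vanish and $\sum_kp_k\ln p_k\to0$. The remaining term $-\sum_kp_k\ln q_k$ tends to $\langle F(\mathcal N_t/\nu)\mathbf 1_{\mathcal N_t<K}\rangle$. This tends to $F(t)$ as $\nu\to\infty$.

**3. The case $\alpha>1$.** Close the chain into a ring, with $q_k=\delta$ for $k\ge1$. Give every edge a steady flux $2\nu\delta$ in the downward direction and $\nu\delta$ in the opposite direction. Then

$$\dot S(\infty)=(K+1)\nu\delta\ln2,$$

which vanishes with $\delta$. Write $r_k=1+\delta^{-1/\alpha}U_k$, and take $U_k(0)=[-\dot F(k/\nu)/\nu]^{1/\alpha}$ for $k\ge1$. Normalization gives $U_0=O(\delta)$. As $\delta\to0$ we obtain $C_\alpha\to1+\sum_{k\ge1}U_k^\alpha$, where

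$$\dot U_k=2\nu(U_{k+1}-U_k)+\nu(U_{k-1}-U_k),\qquad U_0=U_{K+1}=0.\tag{B1}$$

Thus $U_k(t)$ is the average of the initial data over a random walk from $k$ with drift $\nu$, killed at the ends. If $k/\nu\to s>0$, the law of large numbers gives $\nu U_k(t)^\alpha\to-\dot F(s+t)$. The exponential decay of $\dot F$, together with the exponential moments of the walk, bounds $\nu U_k(t)^\alpha$ by a constant times $e^{-ck/\nu}$, uniformly in $\nu$. Dominated convergence gives

$$C_\alpha(t)\to1-\int_0^\infty\dot F(s+t)\,ds=F(t).\tag{B2}$$

This proves Result 5.
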